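# A short proof of the cut sharing formulas for multistage stochastic linear programs with linear lag dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a multistage stochastic linear program with finitely many scenarios whose right-hand sides follow a linear lag model, and whose innovations and remaining data are interstage independent. Infanger and Morton showed that a cut generated at one scenario can be used at every scenario of the same stage once its intercept is corrected by a closed form term. In this paper, we give a short proof of their formulas for lags of any order. We follow two histories along a common future, so that the noise cancels and a deterministic linear system remains. The correction term and the recursions for its coefficients are all instances of one equation of that system.

*Keywords:* Stochastic programming; Decomposition algorithms; Cut sharing; Interstage dependency

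## 1. Introduction

Decomposition algorithms for stochastic linear programs approximate expected future costs from below by affine functions called *cuts*. Van Slyke and Wets [14] developed this approach for two stages, Birge [2] carried it to many stages, and Pereira and Pinto [12] combined it with sampling. A sampling-based algorithm sees only a small part of the scenario tree, so it must be able to use a cut at scenarios other than the one that produced it.

Infanger and Morton [9] showed how to do this when the right-hand sides follow a linear lag model and the innovations and remaining data are interstage independent. Only the intercept of a cut then changes with the scenario, and the change can be computed from expected dual vectors. Their Theorem 2 treats lag one, and their Theorem 3, which contains it, treats lags of any order. De Queiroz and Morton [5] and Guigues [7] give formulas for further models; see Füllner and Rebennack [6] for a survey.

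We know of two earlier routes to these theorems. The proofs in [9] take the formula as an inductive hypothesis, substitute it and the lag model into the definition of the intercept, and sort the resulting terms. For higher order lags, this requires splitting and regrouping double sums. The second route restores independence by adding past right-hand sides and innovations to the state; see Shapiro [13], Löhndorf and Shapiro [11], and Asamov and Powell [1]. It shows quickly that shareable cuts exist. To recover the formulas of [9], however, one must still dualize the enlarged subproblems, eliminate the multipliers of the added constraints, and match the resulting coefficients to those formulas.

The purpose of this paper is to remove these calculations. We compare a cut at two histories that are given the same future. The differences obey a deterministic linear system, and the matrices of [9] turn out to be its impulse responses. Each formula is then read from one equation by choosing the input. The argument uses no enlarged program and never forms the scenario independent terms. The saving is modest for lag one, where the earlier proofs are already short, and is largest for the general theorem.

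The formulas are due to Infanger and Morton, and our contribution is the proof. Its tools are classical: driving two copies of a process with the same noise is a coupling (see Lindvall [10]), and impulse responses are standard in time series analysis (see Box and Jenkins [4]). Holding the dual vectors fixed while the right-hand sides vary is the starting point of [9]. Borges [3] uses this idea to carry cuts between sampled trees of an interstage independent problem, and Guigues et al. [8] use dual solutions to compute sensitivities of the optimal value.

Section 2 states the problem, and Section 3 defines the shared cuts and verifies their validity. The lag-one model is treated in Section 4, higher order models in Section 5, and the more general right-hand-side models of [9] in Section 6. Section 7 is a summary.

## 2. Problem statement

Let $\sigma_1,\dots,\sigma_T$ be independent random elements of finite sets $\Sigma_1,\dots,\Sigma_T$, where $\Sigma_1$ is a singleton. A stage $t$ scenario is a history $\omega_t=(\sigma_1,\dots,\sigma_t)$. The right-hand side $b_t\in\mathbb R^{m_t}$ may depend on all of $\omega_t$, and will be generated from innovations $\eta_t\in\mathbb R^{m_t}$. Throughout, we assume that

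$$v_t=\operatorname{vec}(\eta_t,c_t,B_t,A_t)\ \text{ is a function of }\sigma_t\text{ alone.}\tag{1}$$

This is the independence assumption of [9], with $\sigma_t$ indexing the realizations of $v_t$.

The $T$-stage program, SLP-T, is to minimize $c_1x_1+Q_1(x_1,\omega_1)$ subject to $A_1x_1=b_1$, $x_1\ge0$. Here $Q_T=0$ and, for $t<T$,

$$Q_t(x_t,\omega_t)=E_{\sigma_{t+1}}\min_{x\ge 0}\big\{c_{t+1}x+Q_{t+1}(x,\omega_{t+1}) : A_{t+1}x=b_{t+1}+B_{t+1}x_t\big\}.$$

As in [9], we take recourse to be relatively complete and the feasible regions to be bounded, so that the minima are finite along every feasible sequence of decisions.

## 3. Shared cuts for SLP-T

Fix any moment in the run of a decomposition algorithm. Stage $t$ then has a list of $l_t$ cuts $\theta_t\ge G_tx_t+g_t(\omega_t)$, where $\theta_t$ stands for the future cost. Their gradients form the rows of $\vec G_t$, and their intercepts form the vector $\vec g_t(\omega_t)$. Stage $T$ has no cuts. We write $0$ for empty arrays, and terms containing them vanish.

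A stage $t$ cut is generated by solving the descendent subproblems of one scenario. This yields, for each $\sigma\in\Sigma_{t+1}$, row vectors $\pi^\sigma_{t+1}$ and $\alpha^\sigma_{t+1}$ of multipliers for the structural constraints and the cuts. They satisfy

$$\pi^\sigma_{t+1}A^\sigma_{t+1}-\alpha^\sigma_{t+1}\vec G_{t+1}\le c^\sigma_{t+1},\qquad \alpha^\sigma_{t+1}e=1,\qquad \alpha^\sigma_{t+1}\ge0,\tag{2}$$

where $e$ is a column of ones and the last two conditions are dropped if $t+1=T$. Cuts added to stage $t+1$ afterwards receive multiplier zero. To *share* the cut is to use these same multipliers at every scenario $\omega_t$:

$$G_t=E_\sigma\,\pi^\sigma_{t+1}B^\sigma_{t+1},\tag{3}$$

$$g_t(\omega_t)=E_\sigma\big[\pi^\sigma_{t+1}\,b_{t+1}(\omega_t,\sigma)+\alpha^\sigma_{t+1}\,\vec g_{t+1}(\omega_t,\sigma)\big].\tag{4}$$

Direct evaluation of (4) visits the whole subtree below $\omega_t$, which is why a closed form is wanted.

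Write $\bar\pi_{t+1}=E_\sigma\pi^\sigma_{t+1}$ and $\bar\alpha_{t+1}=E_\sigma\alpha^\sigma_{t+1}$. Stacking these vectors, one row for each stage $t$ cut, gives the $l_t\times m_{t+1}$ matrix $\bar{\mathcal P}_{t+1}$ and the $l_t\times l_{t+1}$ matrix $\bar{\mathcal A}_{t+1}$. A list may also contain an initial cut $\theta_t\ge-M$, where $-M$ is a constant lower bound on the future cost. Its rows in both matrices are zero.

The following standard consequence of weak duality justifies sharing. It is not needed to prove the intercept formulas.

**Proposition 1.** *Assume* (1). *Cuts defined by* (2)–(4) *are valid: $G_tx_t+g_t(\omega_t)\le Q_t(x_t,\omega_t)$ for every $\omega_t$ and every feasible decision $x_t$ at $\omega_t$.*

**Proof.** Suppose the stage $t+1$ cuts, if any, are valid. Let $x$ be feasible at $(\omega_t,\sigma)$ given $x_t$. Omitting the indices $t+1$ and $\sigma$, we have from (2)

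$$cx+Q(x)\ \ge\ cx+\alpha(\vec Gx+\vec g)\ \ge\ \pi Ax+\alpha\vec g\ =\ \pi(b+Bx_t)+\alpha\vec g.$$

Minimizing over $x$ and averaging over $\sigma$ gives validity at stage $t$. □

## 4. Intercepts under linear lag-one dependency

We first consider the model

$$b_t=R_{t-1}b_{t-1}+\eta_t\quad\text{for }t=2,\dots,T,\tag{5}$$

where the matrices $R_t$ are deterministic.

### 4.1. Illustration: Three stages

Let $T=3$, and follow two second stage scenarios $\omega$ and $\omega'$ by the same outcome $\sigma_3$. The third stage right-hand sides differ by $R_2[b_2(\omega)-b_2(\omega')]$, whatever that outcome is. This vector can be taken outside the expectation in (4), so

$$g_2(\omega)-g_2(\omega')=\bar\pi_3R_2\,[b_2(\omega)-b_2(\omega')].$$

### 4.2. Any number of stages

Fix two stage $t$ scenarios $\omega$ and $\omega'$. For a quantity $y$ determined at stage $s\ge t$, put

$$\delta y=y(\omega,\sigma_{t+1},\dots,\sigma_s)-y(\omega',\sigma_{t+1},\dots,\sigma_s).$$

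Call $\delta y$ *constant* if it does not depend on the common continuation $\sigma_{t+1},\dots,\sigma_s$. The next lemma assumes no lag model.

**Lemma 2.** *If $\delta b_{t+1},\dots,\delta b_T$ are constant, then so are $\delta\vec g_t,\dots,\delta\vec g_{T-1}$, and*

$$\delta\vec g_s=\bar{\mathcal P}_{s+1}\,\delta b_{s+1}+\bar{\mathcal A}_{s+1}\,\delta\vec g_{s+1}\quad(t\le s<T),\qquad \delta\vec g_T=0.\tag{6}$$

**Proof.** Subtract the two copies of (4) at stages $s=T-1,\dots,t$ in turn. Both copies have the same probabilities and multipliers. The differences $\delta b_{s+1}$ and $\delta\vec g_{s+1}$ are constant, so they come outside the expectation. This gives (6), whose right side is again constant. □

**Theorem 3** (Theorem 2 of [9]). *Assume* (1) *and the lag-one model* (5). *For $t=2,\dots,T-1$, every stage $t$ cut intercept has the form*

$$g_t(\omega_t)=g_t^{\rm ind}+g_t^{\rm dep}(\omega_t),\tag{7}$$

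*where $g_t^{\rm ind}$ does not depend on the scenario,*

$$g_t^{\rm dep}(\omega_t)=[\bar\pi_{t+1}+\bar\alpha_{t+1}D_{t+1}]R_t\,b_t(\omega_t),\tag{8}$$

*and*

$$D_t=[\bar{\mathcal P}_{t+1}+\bar{\mathcal A}_{t+1}D_{t+1}]R_t,\qquad D_T=0.\tag{9}$$

**Proof.** The common innovations cancel, so $\delta b_{s+1}=R_s\,\delta b_s$ for $s\ge t$ and Lemma 2 applies. Multiplying (9) at stage $s$ by $\delta b_s$ shows that the vectors $D_s\,\delta b_s$ solve (6). Hence $\delta\vec g_t=D_t\,\delta b_t$; that is, $\vec g_t-D_tb_t$ is the same at any two scenarios. □

## 5. Intercepts under higher order linear lag models

Now let

$$b_t=\sum_{j=1}^{t-1}\big(R^t_jb_j+S^t_j\eta_j\big)+\eta_t\quad\text{for }t=2,\dots,T,\tag{10}$$

with deterministic matrices $R^t_j$ and $S^t_j$. For $i>t$, the part of the equation for $b_i$ that is already known at stage $t$ is

$$u^i_t(\omega_t)=\sum_{j=1}^{t}\big(R^i_jb_j+S^i_j\eta_j\big).\tag{11}$$

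The proof of the following theorem uses only Lemma 2.

**Theorem 4** (Theorem 3 of [9]). *Assume* (1) *and the lag model* (10). *For $t=2,\dots,T-1$, every stage $t$ cut intercept has the form* (7) *with*

$$g_t^{\rm dep}(\omega_t)=\bar\pi_{t+1}\,u^{t+1}_t(\omega_t)+\bar\alpha_{t+1}\sum_{i=t+1}^TD^i_{t+1}\,u^i_t(\omega_t),\tag{12}$$

*where $D^T_T=0$, $\bar{\mathcal A}_T=0$, and*

$$\begin{cases}
D^t_t=\bar{\mathcal P}_{t+1}R^{t+1}_t+\bar{\mathcal A}_{t+1}\sum_{i=t+1}^TD^i_{t+1}R^i_t,\\[2pt]
D^{t+1}_t=\bar{\mathcal P}_{t+1}+\bar{\mathcal A}_{t+1}D^{t+1}_{t+1},\\[2pt]
D^i_t=\bar{\mathcal A}_{t+1}D^i_{t+1},\qquad i\ge t+2.
\end{cases}\tag{13}$$

**Proof.** Given *inputs* $d_s\in\mathbb R^{m_s}$, $s=2,\dots,T$, compute $\beta_2,\dots,\beta_T$ and then $\gamma_{T-1},\dots,\gamma_2$ from

$$\beta_s=d_s+\sum_{j=2}^{s-1}R^s_j\beta_j,\qquad\gamma_s=\bar{\mathcal P}_{s+1}\beta_{s+1}+\bar{\mathcal A}_{s+1}\gamma_{s+1},\qquad\gamma_T=0.\tag{14}$$

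The result is linear in the inputs, so we may *define* matrices $D^i_s$ by $\gamma_s=\sum_iD^i_sd_i$. As (13) has only one solution, it suffices to prove (12) and (13) for these matrices. If the inputs vanish through stage $t$, then $\beta_{t+1}=d_{t+1}$ and the equation for $\gamma_t$ reads

$$\gamma_t=\bar{\mathcal P}_{t+1}d_{t+1}+\bar{\mathcal A}_{t+1}\sum_{i=t+1}^TD^i_{t+1}d_i.\tag{15}$$

We apply (15) to three choices of input.

(i) A single input at a stage $i>t$ gives the last two lines of (13).

(ii) A single input $d$ at stage $t$ makes $\beta_t=d$, which contributes $R^i_td$ to the equation for each later $\beta_i$. It therefore produces the same $\beta_{t+1},\dots,\beta_T$, and the same $\gamma_t$, as the inputs $d_i=R^i_td$, $i>t$. For these inputs, (15) gives the first line of (13).

(iii) Subtracting the two copies of (10) for stage $t$ scenarios $\omega$ and $\omega'$ cancels the common innovations and leaves

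$$\delta b_s=\delta u^s_t+\sum_{j=t+1}^{s-1}R^s_j\,\delta b_j\qquad(s>t).$$

Thus the $\delta b_s$, $s>t$, are the constants $\beta_s$ produced by the inputs $d_i=\delta u^i_t$, $i>t$. By Lemma 2, $\delta\vec g_t=\gamma_t$. Each row of (15) now says that $\delta g_t=\delta g_t^{\rm dep}$, so $g_t-g_t^{\rm dep}$ is the same at any two scenarios. □

The proof gives the matrices a direct meaning: adding a fixed vector $d$ to the equation for $b_i$ moves the stage $t$ intercepts by $D^i_td$. As noted in [9], no formula for $g_t^{\rm ind}$ is needed, since it is obtained by subtraction at the scenario that generated the cut.

## 6. Intercepts under more general dependency models

Infanger and Morton also allow the right-hand sides to depend nonlinearly on earlier data, through

$$b_t=\sum_{j=1}^{t-1}\big(R^t_jb_j+f^t_j(v_j)\big)+\eta_t\quad\text{for }t=2,\dots,T,\tag{16}$$

where the $f^t_j$ are arbitrary deterministic functions with values in $\mathbb R^{m_t}$.

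**Corollary 5** (Corollary 5 of [9]). *Assume* (1) *and* (16). *The conclusion of Theorem 4 holds with $u^i_t=\sum_{j=1}^t\big(R^i_jb_j+f^i_j(v_j)\big)$.*

**Proof.** Only the subtraction in step (iii) involves the terms that have changed. A term $f^s_j(v_j)$ belongs to $u^s_t$ if $j\le t$, and cancels by (1) if $j>t$. The equation for $\delta b_s$ is therefore unchanged. □

Their generalized lag-one model is

$$b_t=R_{t-1}\big[f_{t-1}(v_{t-1})+b_{t-1}\big]+\eta_t\quad\text{for }t=2,\dots,T,\tag{17}$$

where $f_t$ is a deterministic function with values in $\mathbb R^{m_t}$.

**Corollary 6** (Corollary 4 of [9]). *Assume* (1) *and* (17). *For $t=2,\dots,T-1$, every stage $t$ cut intercept has the form* (7) *with*

$$g_t^{\rm dep}(\omega_t)=[\bar\pi_{t+1}+\bar\alpha_{t+1}D_{t+1}]R_t\big[f_t(v_t)+b_t(\omega_t)\big],$$

*where $D_t$ is given by* (9).

**Proof.** In Corollary 5, take $R^{j+1}_j=R_j$ and $f^{j+1}_j=R_jf_j$, and let all other $R^i_j$ and $f^i_j$ be zero. Then $u^{t+1}_t=R_t[f_t(v_t)+b_t]$, the other $u^i_t$ vanish, and the first line of (13) is (9) with $D_t=D^t_t$. □

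## 7. Summary

When the right-hand sides follow a linear lag model and the innovations and remaining data are interstage independent, a change of history shifts all future right-hand sides by deterministic vectors. Such a shift passes through the expectations that define a cut, which explains why expected dual vectors suffice to correct the intercept. We have used this observation to derive all of the intercept formulas of [9] from the single equation (15).

## References

[1] T. Asamov and W.B. Powell, "Regularized decomposition of high-dimensional multistage stochastic programs with Markov uncertainty," *SIAM Journal on Optimization* 28 (2018) 575–595.

[2] J.R. Birge, "Decomposition and partitioning methods for multistage stochastic linear programs," *Operations Research* 33 (1985) 989–1007.

[3] P. Borges, "Cut-sharing across trees and efficient sequential sampling for SDDP with uncertainty in the RHS," *Computational Optimization and Applications* 82 (2022) 617–647.

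[4] G.E.P. Box and G.M. Jenkins, *Time Series Analysis: Forecasting and Control* (Holden-Day, San Francisco, CA, revised ed., 1976).

[5] A.R. de Queiroz and D.P. Morton, "Sharing cuts under aggregated forecasts when decomposing multi-stage stochastic programs," *Operations Research Letters* 41 (2013) 311–316.

[6] C. Füllner and S. Rebennack, "Stochastic dual dynamic programming and its variants: A review," *SIAM Review* 67 (2025) 415–539.

[7] V. Guigues, "SDDP for some interstage dependent risk-averse problems and application to hydro-thermal planning," *Computational Optimization and Applications* 57 (2014) 167–203.

[8] V. Guigues, A. Shapiro and Y. Cheng, "Duality and sensitivity analysis of multistage linear stochastic programs," arXiv:1911.07080 (2019).

[9] G. Infanger and D.P. Morton, "Cut sharing for multistage stochastic linear programs with interstage dependency," *Mathematical Programming* 75 (1996) 241–256.

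[10] T. Lindvall, *Lectures on the Coupling Method* (Wiley, New York, 1992).

[11] N. Löhndorf and A. Shapiro, "Modeling time-dependent randomness in stochastic dual dynamic programming," *European Journal of Operational Research* 273 (2019) 650–661.

[12] M.V.F. Pereira and L.M.V.G. Pinto, "Multi-stage stochastic optimization applied to energy planning," *Mathematical Programming* 52 (1991) 359–375.

[13] A. Shapiro, "Analysis of stochastic dual dynamic programming method," *European Journal of Operational Research* 209 (2011) 63–72.

[14] R.M. Van Slyke and R.J.-B. Wets, "L-shaped linear programs with applications to optimal control and stochastic programming," *SIAM Journal on Applied Mathematics* 17 (1969) 638–663.
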